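# A short convergence proof for alternating Bregman proximity operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varphi$ and $\psi$ be proper lower semicontinuous convex functions on a Euclidean space, and let $D$ be the jointly convex Bregman distance of a $C^2$ Legendre function $f$. Under strict convexity, coercivity, and domain conditions, Bauschke, Combettes, and Noll proved that alternating minimization of $\varphi(x)+\psi(y)+D(x,y)$ over the interior of the domain of $f$ converges to a solution whenever one exists. We give a short elementary proof of their theorem under the same hypotheses, including its two summability assertions and the fact that the iteration is well defined. The argument rests on two interlacing scalar sequences, one for each sequence of iterates. It requires no envelopes, no subdifferential calculus, and no continuity of the proximity operators.

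**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 65K05.

**Keywords:** Alternating minimization, Bregman distance, four-point property, left proximity operator, right proximity operator, three-point property.

## 1 Introduction

### 1.1 Standing assumptions

We adopt the setting of [3]. Let $X=\mathbb R^J$, and write $\Gamma_0(X)$ for the class of proper lower semicontinuous convex functions $X\to\left]-\infty,+\infty\right]$. A function is *coercive* if its lower level sets are bounded. Fix $f\in\Gamma_0(X)$, differentiable on $U=\operatorname{int}\operatorname{dom}f\neq\varnothing$. Its Bregman distance $D\colon X\times X\to[0,+\infty]$ is given by

$$
D(x,y)=\begin{cases}f(x)-f(y)-\langle f'(y),x-y\rangle,&\text{if }y\in U;\\ +\infty,&\text{if }y\notin U.\end{cases}\tag{1}
$$

The hypotheses on $f$ are the following.

**A1** $f$ is of Legendre type: it is strictly convex on $U$, and $\|f'(v_k)\|\to+\infty$ whenever a sequence $(v_k)_{k\in\mathbb N}$ in $U$ converges to a boundary point of $U$.

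**A2** $f$ is of class $C^2$ on $U$.

**A3** $D$ is convex on $X\times X$.

**A4** For each $x\in U$, $D(x,\cdot)$ is strictly convex on $U$.

**A5** For each $x\in U$, $D(x,\cdot)$ is coercive.

We also fix $\varphi$ and $\psi$ in $\Gamma_0(X)$, both of whose domains meet $U$, such that

$$
(\forall x\in U)(\forall y\in U)\quad \varphi+D(\cdot,y)\ \text{ and }\ \psi+D(x,\cdot)\ \text{ are coercive.}\tag{2}
$$

By **A2** and **A3**, $D$ is differentiable and convex on $U\times U$. Its own Bregman distance

$$
D_D\big((x,y),(u,v)\big)=D(x,y)-D(u,v)-\big\langle\nabla D(u,v),(x-u,y-v)\big\rangle\tag{3}
$$

is therefore finite and nonnegative for $\{x,y,u,v\}\subset U$.

### 1.2 Problem statement

Consider the problem

$$
\text{minimize}\quad\Lambda\colon(x,y)\mapsto\varphi(x)+\psi(y)+D(x,y)\quad\text{over}\quad U\times U,\tag{4}
$$

with optimal value $p$ and solution set $S\subset U\times U$. The method studied in [3] starts from any $x_0\in U$ and sets

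$$
(\forall n\in\mathbb N)\quad y_n=\overrightarrow{\operatorname{prox}}_\psi(x_n)\quad\text{and}\quad x_{n+1}=\overleftarrow{\operatorname{prox}}_\varphi(y_n).\tag{5}
$$

Here $\overrightarrow{\operatorname{prox}}_\psi(u)$ is the minimizer of $\psi+D(u,\cdot)$, and $\overleftarrow{\operatorname{prox}}_\varphi(v)$ is the minimizer of $\varphi+D(\cdot,v)$. The main result of that paper, [3, Theorem 4.4], asserts that if $S\neq\varnothing$, then $(x_n,y_n)$ converges to a point of $S$ and two series of residuals are finite. It is restated as Theorem 4.2 below.

The proof in [3] treats $(x_n)_{n\in\mathbb N}$ first and then transfers convergence to $(y_n)_{n\in\mathbb N}$. It draws on the continuity of both proximity operators, gradient formulas for Bregman envelopes, a fixed point description of the solutions, and a convergence principle for Bregman monotone sequences. Later analyses based on the five-point property of Csiszár and Tusnády [8], such as [5] and [11, Section 2.1], concern the values of the objective rather than the iterates.

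Our proof needs none of these four tools. For every $(x,y)\in S$, the two half-steps of (5) give

$$
D(x,x_{n+1})\ \le\ \Lambda(x,y_n)-p\ \le\ D(x,x_n).\tag{6}
$$

The inequality between the outer terms is the one used in [3]. The simplification comes from keeping the middle term, because the strictly convex function $\Lambda(x,\cdot)-p$ controls $y_n$ exactly as $D(x,\cdot)$ controls $x_n$. Applying (6) at an arbitrary solution confines both sequences to compact subsets of $U$. Applying it again at a cluster point makes both converge. A second economy occurs in the left step, where one convexity estimate shows at once that the new iterate lies in $U$, is unique, and satisfies the required inequality.

Section 2 contains two lemmas on $D$, and Section 3 gives one inequality for each proximity operator. The theorem is proved in Section 4. Section 5 records the origin of the ingredients and compares the argument with earlier ones.

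## 2 Auxiliary results

Besides elementary calculus, we take two textbook facts for granted. A proper, lower semicontinuous, coercive function on $X$ attains its infimum. If $u\in\operatorname{dom}f$, $x\in U$, and $t\in\left]0,1\right]$, then $(1-t)u+tx\in U$ [12, Theorem 6.1].

**Lemma 2.1** *Let $x\in\operatorname{dom}f$ and $\{u,v\}\subset U$. Then*

$$
D(x,v)-D(x,u)=D(u,v)+\langle f'(u)-f'(v),x-u\rangle.\tag{7}
$$

*Proof.* By (1), both sides equal $f(u)-f(v)+\langle f'(u),x-u\rangle-\langle f'(v),x-v\rangle$. ■

**Lemma 2.2** *Let $x\in U$, and let $g$ be either $D(x,\cdot)$ or $\psi+D(x,\cdot)$. Then:*

(i) *$g$ is lower semicontinuous on $X$, and its lower level sets are compact subsets of $U$.*

(ii) *$g$ has exactly one minimizer. It lies in $U$, and every sequence $(v_n)_{n\in\mathbb N}$ with $g(v_n)\to\min g$ converges to it.*

*Proof.* (i): Choose $\rho>0$ such that the closed ball of center $x$ and radius $\rho$ lies in $U$, and let $M$ be the maximum of $f-f(x)$ on this ball. For $v\in U$ and $\|w\|\le\rho$,

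$$
0\le D(x+w,v)=D(x,v)+f(x+w)-f(x)-\langle f'(v),w\rangle.
$$

Hence $D(x,v)\ge\rho\|f'(v)\|-M$. By **A1**, $D(x,v)\to+\infty$ as $v\in U$ approaches a boundary point of $U$. Since $D(x,\cdot)$ is continuous on $U$ and equals $+\infty$ elsewhere, it is lower semicontinuous, and so is $g$. The lower level sets of $g$ are thus closed and contained in $U$. They are bounded by **A5** or (2).

(ii): The function $g$ is proper, so it has a minimizer in $U$ by (i). This minimizer is unique by **A4**. A minimizing sequence eventually lies in a compact level set, and each of its cluster points minimizes $g$ by lower semicontinuity. ■

## 3 Bregman proximity operators

The next two propositions show that both operators in (5) are well defined and map $U$ into $U$. In particular, it makes no difference whether the minimizations are carried out over $X$ or over $U$.

**Proposition 3.1** *Let $v\in U$. Then $h=\varphi+D(\cdot,v)$ has exactly one minimizer $u=\overleftarrow{\operatorname{prox}}_\varphi(v)$. It lies in $U$, and*

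$$
(\forall x\in U)\quad h(u)+D(x,u)\le h(x).\tag{8}
$$

*Proof.* The function $h$ is proper, lower semicontinuous, and coercive, so it has a minimizer $u\in\operatorname{dom}\varphi\cap\operatorname{dom}f$. Inequality (8) is trivial when $x\notin\operatorname{dom}\varphi$. Take $x\in U\cap\operatorname{dom}\varphi$ and $t\in\left]0,1\right]$, and put $u_t=(1-t)u+tx\in U$. On the segment $[u,x]$, define $g=h-D(\cdot,u_t)$. By (7), $g$ is the sum of $\varphi$ and an affine function, so it is convex. Since $g\le h$, with equality at $u_t$,

$$
h(u)\le h(u_t)=g(u_t)\le(1-t)g(u)+tg(x)\le(1-t)h(u)+tg(x).
$$

Thus $h(u)\le g(x)$, that is, $h(u)+D(x,u_t)\le h(x)$. Letting $t\downarrow0$ and using the lower semicontinuity of $D(x,\cdot)$ from Lemma 2.2(i), we obtain (8).

Now (8), applied at any $x\in U\cap\operatorname{dom}\varphi$, shows that $D(x,u)<+\infty$, whence $u\in U$. Any other minimizer $u'$ lies in $U$ for the same reason, and (8) gives $D(u',u)=0$. The strict convexity of $f$ on $U$ forces $u'=u$. ■

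**Proposition 3.2** *Let $u\in U$. Then $\psi+D(u,\cdot)$ has exactly one minimizer $v=\overrightarrow{\operatorname{prox}}_\psi(u)$. It lies in $U$ and, for all $x$ and $y$ in $U$,*

$$
\psi(v)+D(x,v)\le\psi(y)+D(x,y)+D(x,u)-D_D\big((x,y),(u,v)\big).\tag{9}
$$

*Proof.* The assertions on $v$ follow from Lemma 2.2(ii). For (9), we may assume that $y\in\operatorname{dom}\psi$. Write $\nabla D(u,v)=(a,b)$, so that $a=f'(u)-f'(v)$. For $t\in\left]0,1\right]$, the minimality of $v$ and the convexity of $\psi$ give

$$
0\le t\big(\psi(y)-\psi(v)\big)+D\big(u,v+t(y-v)\big)-D(u,v).
$$

Dividing by $t$ and letting $t\downarrow0$ yields $\psi(v)\le\psi(y)+\langle b,y-v\rangle$. On the other hand, (7) reads $D(x,v)=D(x,u)+D(u,v)+\langle a,x-u\rangle$. Adding these two relations, we get

$$
\psi(v)+D(x,v)\le\psi(y)+D(x,u)+\big[D(u,v)+\langle a,x-u\rangle+\langle b,y-v\rangle\big].
$$

By (3), the bracket equals $D(x,y)-D_D\big((x,y),(u,v)\big)$. ■

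## 4 Alternating left and right proximity operators

**Proposition 4.1** *For every $x_0\in U$, iteration (5) defines a sequence $\big((x_n,y_n)\big)_{n\in\mathbb N}$ in $U\times U$. For all $(x,y)\in U\times U$ and $n\in\mathbb N$,*

$$
\Lambda(x_{n+1},y_n)+D(x,x_{n+1})\le\Lambda(x,y_n)\le\Lambda(x,y)+D(x,x_n)-D_D\big((x,y),(x_n,y_n)\big).\tag{10}
$$

*Proof.* The first assertion follows from Propositions 3.1 and 3.2 by induction. For the left inequality, add $\psi(y_n)$ to (8) with $(u,v)=(x_{n+1},y_n)$. For the right one, add $\varphi(x)$ to (9) with $(u,v)=(x_n,y_n)$. ■

**Theorem 4.2** (Bauschke, Combettes, and Noll [3, Theorem 4.4]) *Under the assumptions of Section 1.1, suppose that $S\neq\varnothing$, and let $\big((x_n,y_n)\big)_{n\in\mathbb N}$ be produced by (5) from $x_0\in U$. Then $p$ is finite and, for every $(x,y)\in S$,*

$$
\sum_{n\in\mathbb N}\big(\Lambda(x_{n+1},y_n)-p\big)+\sum_{n\in\mathbb N}D_D\big((x,y),(x_n,y_n)\big)\le D(x,x_0)<+\infty,\tag{11}
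$$

*where both series have nonnegative terms. Furthermore, $\big((x_n,y_n)\big)_{n\in\mathbb N}$ converges to a point of $S$.*

*Proof.* The value $p$ is finite because it is attained and both $\operatorname{dom}\varphi$ and $\operatorname{dom}\psi$ meet $U$. Let $(x,y)\in S$. Since $\Lambda(x,y)=p$, the outer terms of (10) give

$$
\big(\Lambda(x_{n+1},y_n)-p\big)+D_D\big((x,y),(x_n,y_n)\big)\le D(x,x_n)-D(x,x_{n+1}).
$$

Both summands on the left are nonnegative, and summing over $n$ proves (11). In particular, $\Lambda(x_{n+1},y_n)\to p$. Discarding the same two nonnegative quantities from (10) leaves

$$
(\forall(x,y)\in S)(\forall n\in\mathbb N)\quad D(x,x_{n+1})\le\Lambda(x,y_n)-p\le D(x,x_n).\tag{12}
$$

We first apply (12) at any one solution $(x,y)$. It shows that $(x_n)_{n\in\mathbb N}$ stays in a lower level set of $D(x,\cdot)$, and $(y_n)_{n\in\mathbb N}$ in a lower level set of $\psi+D(x,\cdot)$. By Lemma 2.2(i), some subsequence $(x_{k_n+1},y_{k_n})$ converges to a point $(\bar x,\bar y)\in U\times U$. As $\Lambda$ is lower semicontinuous on $U\times U$, we have $\Lambda(\bar x,\bar y)\le p$. Hence $(\bar x,\bar y)\in S$.

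We next apply (12) at $(\bar x,\bar y)$. The sequence $\big(D(\bar x,x_n)\big)_{n\in\mathbb N}$ is nonincreasing, and $D(\bar x,x_{k_n+1})\to0$ by continuity of $D$ on $U\times U$. Therefore $D(\bar x,x_n)\to0$, and (12) then forces $\Lambda(\bar x,y_n)\to p$. Thus $(x_n)_{n\in\mathbb N}$ is a minimizing sequence for $D(\bar x,\cdot)$, which is minimized by $\bar x$. Likewise, $(y_n)_{n\in\mathbb N}$ is a minimizing sequence for $\psi+D(\bar x,\cdot)$, which is minimized by $\bar y$. By Lemma 2.2(ii), $x_n\to\bar x$ and $y_n\to\bar y$. ■

The following observation is not needed for the proof, but it shortens the list of hypotheses.

**Remark 4.3** Conditions **A4** and **A5**, which are assumed separately in [3, 4], follow from **A1**–**A3**. To see this, fix $x\in U$.

(i) If **A4** fails at $x$, then the convex function $D(x,\cdot)$ is affine on a segment $[v,w]\subset U$ with $v\neq w$. Hence $D_D\big((x,w),(x,v)\big)=0$. The nonnegative differentiable function $D_D\big(\cdot,(x,v)\big)$ is then minimal at $(x,w)$, so $\nabla D(x,w)=\nabla D(x,v)$. Comparing first components gives $f'(w)=f'(v)$, which contradicts the strict convexity of $f$ on $U$.

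(ii) Let the closed ball of center $x$ and radius $\rho>0$ lie in $U$, and let $\mu$ be the minimum of $D(x,\cdot)$ on its boundary. Then $\mu>0$ by **A1**. Since $D(x,\cdot)$ is convex and vanishes at $x$, we have $D(x,y)\ge\mu\|y-x\|/\rho$ whenever $\|y-x\|\ge\rho$. This gives **A5**.

## 5 Connections with previous works

**Remark 5.1** The individual estimates above have well-known antecedents.

(i) Identity (7) and inequality (8) appear in the work of Chen and Teboulle [6]. The blow-up of $D(x,\cdot)$ at the boundary of $U$ is [2, Theorem 3.8(i)]. Reading off the location of a minimizer from the finiteness of $D(x,u)$ recalls Csiszár's treatment of $I$-projections [7].

(ii) Inequalities (8) and (9) are versions of the three-point and four-point properties of Csiszár and Tusnády [8]. For jointly convex Bregman distances, see also Eggermont and LaRiccia [9].

(iii) The inequality between the outer terms of (10) is [3, Proposition 4.2]. An estimate of the same type as (9) occurs in [3, (35)], where it serves to prove the continuity of the right proximity operator.

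(iv) The quantity $\Lambda(x,y_n)$ enters the five-point property. Léger and Aubin-Frankowski use it in a Lyapunov function to obtain rates for the values [11, Theorem 2.3 and Remark 2.4].

(v) Reapplying a monotonicity inequality at a cluster point is the classical device for Fejér monotone sequences, and it underlies [3, Lemma 2.12].

What is contributed here is the use of the interlacing (12) to obtain compactness and convergence of both sequences together, along with the self-contained derivation of (10).

**Remark 5.2** The proof of Theorem 4.4 in [3] depends on the following results of that paper, none of which is needed here:

- the continuity of the two proximity operators and their subdifferential characterizations (Proposition 3.10);
- the convexity and differentiability of Bregman envelopes (Propositions 3.4 and 3.12, with Lemma 2.8);
- the fixed point description of the solutions (Proposition 3.16);
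- the closed formula for $D_D$ (Lemma 2.9);
- the convergence principle for Bregman monotone sequences (Lemma 2.12);
- the descent property and the separate argument for convergence of the values (Proposition 4.1 and Corollary 4.3).

These results retain their own interest, and several are used in the applications in [3, Section 5].

**Remark 5.3** Another possible route is to regard alternating minimization as a Bregman proximal gradient method involving an envelope, as in [10, Section 4.2.2], and then to appeal to convergence theorems such as those of [1]. This requires the gradient formula for the envelope in addition to the convergence theory of that method. It also addresses only one of the two sequences, so the other sequence and the second series in (11) would need further arguments.

## References

[1] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Mathematics of Operations Research*, vol. 42, pp. 330–348, 2017.

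[2] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *Journal of Convex Analysis*, vol. 4, pp. 27–67, 1997.

[3] H. H. Bauschke, P. L. Combettes, and D. Noll, "Joint minimization with alternating Bregman proximity operators," *Pacific Journal of Optimization*, vol. 2, pp. 401–424, 2006. Statement and equation numbers refer to the preprint of December 22, 2004.

[4] H. H. Bauschke, M. N. Dao, and S. B. Lindstrom, "Regularizing with Bregman–Moreau envelopes," *SIAM Journal on Optimization*, vol. 28, pp. 3208–3228, 2018.

[5] C. L. Byrne, "Alternating minimization as sequential unconstrained minimization: a survey," *Journal of Optimization Theory and Applications*, vol. 156, pp. 554–566, 2013.

[6] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, pp. 538–543, 1993.

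[7] I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, pp. 146–158, 1975.

[8] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Supplement 1, pp. 205–237, 1984.

[9] P. P. B. Eggermont and V. N. LaRiccia, "On EM-like algorithms for minimum distance estimation," unpublished report, 1998.

[10] E. Laude, P. Ochs, and D. Cremers, "Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity," arXiv:1907.04306, 2019.

[11] F. Léger and P.-C. Aubin-Frankowski, "Gradient descent with a general cost," arXiv:2305.04917, 2023.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
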